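\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\st}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\smallskip\noindent\textit{#1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{UNIVERSAL SMOOTHED CORRELATIONS OF RANDOM MATRICES WITH CONVEX LEVEL CONFINEMENT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ensembles of $n$ levels with logarithmic repulsion are studied for any fixed symmetry parameter $\beta>0$ and any convex confining potential. The potential may depend on $n$ and may have corners or hard walls. We prove that a linear statistic which is $C^4$ on the scale of its support, and whose support holds $m$ levels in the bulk or at an edge, is Gaussian up to an error $O((\ln m)^{-1/7})$, uniformly in the potential. To this accuracy its variance is fixed by the endpoints of the spectrum, and its mean is that of Dyson's mean-field theory with the entropy term included. For intervals that are short compared with their distance to the edges we also obtain the Dyson--Mehta law for the number variance. Correlations on the scale of one level spacing are not treated.
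\end{abstract}

Invariant random-matrix ensembles are useful models of complex spectra because many of their predictions are insensitive to the weight given to a matrix ${\bf H}$ \cite{Mehta}. Their eigenvalues have the joint density
\begin{equation}
\cP(x_1,\dots,x_n)\propto\prod_{i<j}|x_i-x_j|^\beta\prod_i e^{-\beta V(x_i)}. \label{P}
\end{equation}
The values $\beta=1,2,4$ correspond to orthogonal, unitary and symplectic symmetry, and Eq.~(\ref{P}) makes sense for every $\beta>0$. A central prediction is that smoothed density correlations retain no memory of $V$ other than the position of the band edges \cite{BZ}. Beenakker \cite{Bee} obtained it for general $\beta$ from Dyson's mean-field theory \cite{Dyson}. Freilikher, Kanzieper and Yurkevich \cite{FKY} derived it for $\beta=2$, together with the local sine law, for even potentials of Freud and Erd\H{o}s type, under conditions on three derivatives of $V$.

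The unitary case has since been developed much further by means of orthogonal polynomials. Their asymptotics are known for broad classes of weights under smoothness or growth conditions \cite{LL,KM}, and convergence of their recurrence coefficients implies Gaussian fluctuations \cite{BD}.

For general $\beta$ this tool is missing. Johansson \cite{Joh} used loop equations to prove the central limit theorem for polynomial potentials. Analytic potentials were treated in \cite{BG}, and potentials with several derivatives in \cite{BLS,LLW}. Mesoscopic scales were reached in \cite{Meso}. Rigidity and the fluctuations of the counting function were studied in \cite{BEY,BMP}. The closest work known to us is \cite{DMP}, which covers $|x|^\alpha$ with $\alpha\ge2$. In all these results $V/n$ is, after rescaling, essentially a fixed function with at least two continuous derivatives. This leaves out the Freud potentials $|x|^\alpha$ with $1<\alpha<2$, the Erd\H{o}s potentials, and all potentials with corners.

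In this Letter we show that, for every $\beta>0$, \emph{convexity alone} implies the universality of smoothed correlations. The result holds on all scales between the level spacing and the band width, up to and including the edges, with an error bound that does not involve $V$. The proof has two steps. Rigidity of the levels is derived from Lagrange interpolation. A deformation of Mermin--Wagner type then shows that the singularities of $V''$ cannot pin the levels, which closes the loop equation.

We allow any convex, lower semicontinuous $V:\mathbb R\to(-\infty,+\infty]$ with $0<\int e^{-V}dx<\infty$. The Freud and Erd\H{o}s conditions of \cite{FKY} imply convexity. Other examples are (i) $V=|x|$; (ii) a potential whose derivative jumps at every rational point; (iii) any of these with hard walls added. Let $\mu$ be the equilibrium measure, that is, the minimizer of $2\int V d\mu-\iint\ln|x-y|\,d\mu\, d\mu$ among positive measures of mass $n$. Its support, the \emph{band}, is a compact interval \cite{ST}. We choose units in which the band is $[-1,1]$. We shall see that $\mu$ has a density $\rho$. Put
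\[
\xi=\sum_i\delta_{x_i},\qquad \nu=\xi-\mu,\qquad \mu_x(y)=\mu([x-y,x+y]),\qquad d(x)=1-|x|,
\]
and write $\nu(f)=\int f\,d\nu$. Averages over Eq.~(\ref{P}) are denoted by $\av{\cdot}$, and $\|X\|_p=\av{|X|^p}^{1/p}$. Positive constants $C,c$ depend \emph{only on $\beta$}, and on $p$ where it occurs. We write $A\asymp B$ for $cB\le A\le CB$.

If $f(\cos\theta)=\sum_{k\ge0}f_k\cos k\theta$, let $\tilde f(\theta)=\sum_{k\ge1}f_k\sin k\theta$ and
\begin{equation}
\Sigma^2(f)=\frac1{2\beta}\sum_{k\ge1}kf_k^2,\qquad
M(f)=\Big(\frac12-\frac1\beta\Big)\frac1\pi\int_0^\pi\tilde f'(\theta)\ln\rho(\cos\theta)\,d\theta. \label{SM}
\end{equation}
Finally, let $\varepsilon(m)=[\ln(2+m)]^{-1/7}$.

\st{Theorem 1.} \emph{Let $V$ be as above, $|x_0|\le1$, $0<r\le2$ and $m=\mu_{x_0}(r)$. Let $f\in C^4(\mathbb R)$ be real and supported in $[x_0-r,x_0+r]$, with $|f^{(j)}|\le r^{-j}$ for $0\le j\le4$. Then $|M(f)|+\Sigma(f)\le C$, and $F=\nu(f)-M(f)$ satisfies}
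\[
|\av F|+\big|\av{F^2}-\Sigma^2(f)\big|+\Sigma^2(f)\,d_{\rm TV}\big(F,\mathcal N(0,\Sigma^2(f))\big)\le C\varepsilon(m).
\]
Here $d_{\rm TV}$ is the total variation distance. The global scale is the case $x_0=0$, $r=2$, $m=n$.

\st{Theorem 2.} \emph{Let $V$ be as above.}

(i) \emph{For every interval $J\subset\mathbb R$ and $1\le p<\infty$ we have $\|\nu(J)\|_p\le C\ln^2(2+\mu(J))$.}

(ii) \emph{Let $J$ have midpoint $x_0\in(-1,1)$, length at most $d(x_0)/20$, and $\mu(J)\ge3$. Then}
\[
\big|\sqrt{{\rm Var}\,\xi(J)}-\Sigma_J\big|\le C\,[\ln\ln\mu(J)]^5,\qquad \Sigma_J^2=\frac{2}{\beta\pi^2}\ln\mu(J).
\]
\emph{Moreover, $(\xi(J)-\av{\xi(J)})/\Sigma_J$ tends in law to $\mathcal N(0,1)$ along any sequence of such triples $(n,V,J)$ with $\mu(J)\to\infty$.}
\medskip

We first suppose that $V$ is finite and $V'$ is Lipschitz. The Lipschitz constant will never enter, and the assumption is removed at the end. Let $U(z)=\int\ln|z-t|\,d\mu(t)$ and $\cH u(x)={\rm p.v.}\int u(t)(x-t)^{-1}dt$. We use the following classical facts (\cite{ST}, Chaps.~I and IV). After a constant is added to $V$, we have $U\le V$ on $\mathbb R$. On the band $U=V$, $\cH\rho=V'$, and
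\[
\rho(x)=\frac{\sqrt{1-x^2}}{\pi^2}\int_{-1}^1\frac{V'(t)-V'(x)}{t-x}\frac{dt}{\sqrt{1-t^2}}.
\]
In terms of the positive measure $d\sigma=V''(t)\,dt$ on the band, Fubini's theorem gives
\begin{equation}
\rho(x)=\frac1{\pi^2}\int g(x,t)\,d\sigma(t),\qquad g(x,t)=\arsinh\frac{\sqrt{(1-x^2)(1-t^2)}}{|x-t|}. \label{rho}
\end{equation}

\st{Lemma 1.} \emph{For $|x|\le1$ and $0<y\le y'\le2$,}
\[
c\,(y/y')^{3/2}\le\mu_x(y)/\mu_x(y')\le C\,(y/y')^{1/2}.
\]
The lower bound extends to $y'>2$, since $\mu_x(2)=n$.

\pf{Proof.} By Eq.~(\ref{rho}) it suffices to prove this for $\mathcal G(y)$, the integral of $g(\cdot,t)$ over $[x-y,x+y]\cap[-1,1]$, with $t$ fixed. We use the inequality $\arsinh(su)\le s\arsinh u$ for $s\ge1$, $u\ge0$. Since $\cosh g(s,t)=(1-st)/|s-t|\le1+2d(t)/|s-t|$, we have $g(s,t)\le2\arsinh\sqrt{d(t)/|s-t|}$. Hence
\begin{equation}
\mathcal G(y)\le8y\arsinh\sqrt{d(t)/y}. \label{G1}
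\end{equation}
We claim that
\begin{equation}
\mathcal G(y)\asymp y\arsinh B(y),\qquad B(y)=\frac{\sqrt{(d(x)+y)\,d(t)}}{|x-t|+y}. \label{G2}
\end{equation}
The lower bound holds because $1-s^2\ge c(d(x)+y)$ on the middle half of the interval of integration. If $|x-t|\ge2y$, the upper bound holds pointwise for the integrand. If $|x-t|<2y$, it follows from Eq.~(\ref{G1}) and $B(y)\ge\frac13\sqrt{d(t)/y}$.

Now $B(y')\le(y'/y)^{1/2}B(y)$ gives the first inequality of the lemma. If $|x-t|\ge2y'$, the second follows from $B(y)\le2B(y')$. Otherwise Eq.~(\ref{G1}) gives
$\mathcal G(y)\le8\sqrt{yy'}\arsinh\sqrt{d(t)/y'}\le C(y/y')^{1/2}\mathcal G(y')$.\done

Two facts about weighted polynomials are needed next. Fix $|x_0|\le1$ and $r>0$, and put $z_0=x_0+ir$, $\omega(x)=|x-z_0|/r$, $k=\mu_{x_0}(r)$. Let $k_0=24+2/\beta$.

\st{Lemma 2.} (a) \emph{If $\deg P\le n$, $|z-x_0|\le2r$ and ${\rm dist}(z,[-1,1])\ge r/2$, then}
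\[
|P(z)|^\beta e^{-\beta U(z)}\le\frac{C}{\min(r,1)}\int_{-1}^1|P|^\beta e^{-\beta V}\omega^{-2}dt.
\]
(b) \emph{If $r\le2$ and $k\ge k_0$, there is a polynomial $q\ne0$ of degree less than $n$ such that}
\[
|q(x)|e^{-U(x)}\le k^C\omega(x)^{-2-2/\beta}\,|q(z)|e^{-U(z)}\qquad(x\in\mathbb R,\ |z-z_0|\le r/2).
\]

\pf{Proof.} (a) Let $r'=\min(r,1)$. The function $\ln|P|-U$ is subharmonic off the band and bounded above. Its value at $z$ is therefore at most $\int(\ln|P|-V)h\,dt$, where
\[
h(t)=\frac1{\pi\sqrt{1-t^2}}\,{\rm Re}\frac{\sqrt{z^2-1}}{z-t}\le\frac C{r'}\Big(1+\sqrt{r'/d(t)}\Big)
\]
is the density of harmonic measure. By Jensen's inequality it remains to show $\int h\ln(r'h\omega^2)\,dt\le C$. The displayed bound gives $\int h\ln(r'h)\,dt\le C$. By Beurling's estimate \cite{GM}, the part of the band at distance more than $R$ from $x_0$ has harmonic measure at most $C\sqrt{|z-x_0|/R}$. This gives $\int h\ln\omega\,dt\le C$.

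(b) Cut the band into $n$ intervals of unit $\mu$-mass, and let $Q$ have one zero in each. The distribution functions of these zeros and of $\mu$ differ by at most $1$. Hence $|\nabla(\ln|Q|-U)|\le\pi/{\rm Im}\,z$ in the upper half-plane.

Fix a real $x$, and write $\omega=\omega(x)$ and $y=r(k\omega^2)^{-2}$. Lemma 1, applied at the point of the band nearest to $x$, gives $\mu_x(u)\le Ck\omega^{3/2}\max\{(u/r)^{1/2},(u/r)^{3/2}\}$. Therefore
\[
U(x+iy)-U(x)=\int_0^\infty\frac{y^2\mu_x(u)\,du}{u(u^2+y^2)}\le C.
\]
Join $z$ to $x+iy$ by moving vertically to height $r\omega$, then across, then down. The gradient bound gives $|Qe^{-U}|(x+iy)\le C(k^2\omega^6)^\pi|Qe^{-U}|(z)$. Obtain $q$ from $Q$ by deleting $\lceil21+2/\beta\rceil$ zeros lying in $[x_0-r,x_0+r]$. Each deletion multiplies the ratio of the moduli at $x+iy$ and $z$ by at most $Ck^2/\omega$. Since $6\pi<19$ and $|q(x)|\le|q(x+iy)|$, the claim follows.\done

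We can now prove rigidity. The averaging of Lagrange polynomials over one level is borrowed from \cite{Lag}. The passage from polynomial bounds to a squared-logarithmic discrepancy is in the spirit of Blatt \cite{Blatt}.

\pf{Proof of Theorem 2(i).} We may assume $n>k_0$. Let $r\le2$ and $k\ge k_0$. Put $P(z)=\prod_i(z-x_i)$, $P_i=P/(z-x_i)$ and $w_i=|P_i|^\beta e^{-\beta V}$, and define
\[
S=\sum_i\omega(x_i)^{-2},\qquad T=\sum_i\frac{\omega(x_i)^{-2}}{r\,w_i(x_i)}\int_{\mathbb R}w_i\,\omega^{-2}dt.
\]
Given the other levels, $x_i$ has density proportional to $w_i$. Since $\int\omega^{-2}dx=\pi r$, this gives $\av T=\pi\av S$.

Let $\Omega(z)=\int\ln(z-t)\,d\nu(t)$ for ${\rm Im}\,z>0$. Lagrange's formula for $q$ can be written as
\[
\frac{P(z)}{P(z')}\,q(z')=\sum_i\frac{z-x_i}{z'-x_i}\,\frac{P_i(z)}{P_i(x_i)}\,q(x_i).
\]
Take $z,z'$ within $r/2$ of $z_0$, so that the first factor in the sum has modulus at most $3$. Lemma 2 and $U\le V$ give $\exp{\rm Re}[\Omega(z)-\Omega(z')]\le k^CST^{1/\beta}$. The gradient estimate for harmonic functions then yields
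\[
r|\Omega'(z_0)|\le C\ln(k+S+T).
\]
On the other hand, $S=\int\omega^{-2}d\mu-r\,{\rm Im}\,\Omega'(z_0)\le Ck+r|\Omega'(z_0)|$ by Lemma 1. Jensen's inequality gives $\av S\le Ck+C\ln(k+5\av S)$, so $\av S\le Ck$. Markov's inequality for $S+T$ now shows that
\begin{equation}
\|r\,\Omega'(z_0)\|_p\le C\ln k,\qquad \|S\|_p\le Ck. \label{loc}
\end{equation}

Define $\ell(x)$ by $\mu_x(\ell(x))=k_0$, and let $J=[y_-,y_+]$ lie in the band. If $\mu(J)\le k_0$, take for $x_0$ the midpoint of $J$ and $r=\ell(x_0)$. Then $\xi(J)\le2S$, which suffices. Let $\mu(J)>k_0$. The inequality $|\arctan(1/u)-u/(1+u^2)|\le C/(1+u^2)$ gives
\[
\big|{\rm Im}\,\Omega(z_0)-\pi\nu((x_0,\infty))\big|\le r|\Omega'(z_0)|+C(S+k).
\]
At $z_0=y_\pm+i\ell(y_\pm)$ the right side has bounded $L^p$ norm. Join these two points by going up to height $|J|$, across, and down. By Lemma 1 we have $k_0\le k\le C\mu(J)$ along this path, and $\int|dz|/{\rm Im}\,z\le C\ln\mu(J)$. Integrating Eq.~(\ref{loc}) gives $\|\nu(J)\|_p\le C\ln^2\mu(J)$.

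It remains to count the levels outside the band. Take $x_0=1$ and $r=\ell(1)$. For $x\ge1+r$, convexity gives
\[
(V-U)'(x)\ge\int\Big(\frac1{1-t}-\frac1{x-t}\Big)d\mu(t)\ge\frac{k_0}{2r}.
\]
Lemma 2(a), used with radius $x-1$, gives $w_i(x)\le Cr^{-1}\omega(x)^2e^{-\beta(V-U)(x)}\int w_i\,\omega^{-2}dt$. So the mean density of levels at $x$ is at most $Cr^{-1}e^{-c(x-1)/r}\av S$. The number of levels in $[1+jr,1+(j+1)r]$ is at most $C(1+j)^2S$, and it vanishes outside an event of probability $Ce^{-cj}$. The Cauchy--Schwarz inequality and summation over $j$ give
\begin{equation}
\|\xi((1+u,\infty))\|_p\le Ce^{-cu/\ell(1)},\qquad u\ge0. \label{tail}
\end{equation}
The left edge is treated in the same way.\done

We record the form in which rigidity will be used. Let $|t|\le1$ and $0<v\le2$. A function $\varphi$ is of \emph{type $(t,v)$} if it vanishes at infinity and $|d\varphi|\le\delta_t+v\,dx/(v^2+(x-t)^2)$. With $N(x)=\nu((-\infty,x])$ we have $\nu(\varphi)=-\int[N(x)-N(t)]\,d\varphi(x)$. Theorem 2(i) and Lemma 1 therefore give
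\begin{equation}
\|\nu(\varphi)\|_p\le C\ln^2(2+\mu_t(v)). \label{type}
\end{equation}
A \emph{$(t,v)$-bump} is a $C^3$ function supported in $[t-v,t+v]$ with $|\varphi^{(j)}|\le v^{-j}$ for $j\le3$. For such a function, $v\varphi'$ and $\cH\varphi$ are of type $(t,v)$ up to a factor $C$. Also
\[
\Big|\partial_x\partial_y\frac{\varphi(x)-\varphi(y)}{x-y}\Big|\le\frac{Cv}{[v^2+(x-t)^2][v^2+(y-t)^2]}.
\]
Integration by parts in both variables shows that
\[
R[\varphi]=\Big(\frac12-\frac1\beta\Big)\nu(\varphi')-\frac12\iint\frac{\varphi(x)-\varphi(y)}{x-y}\,d\nu(x)\,d\nu(y)
\]
satisfies, for every $(t,v)$-bump,
\begin{equation}
\|R[\varphi]\|_2\le Cv^{-1}\ln^4(2+\mu_t(v)). \label{R}
\end{equation}

Next comes the loop equation \cite{Joh}. Let $\psi\in C^3$ have compact support in $(-1,1)$. Let $f\in C^2$ be bounded, and let $Z=\Phi(\nu(f))$ with $\Phi\in C^1$ and $|\Phi'|\le1$. Substitute $x_i\to x_i+s\psi(x_i)$ in $\av Z$ and differentiate at $s=0$. Since $\xi=\mu+\nu$ and $V'=\cH\rho$ on the support of $\psi$, the result is
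\begin{equation}
\av{Z\Big[\nu(\cH(\psi\rho))+R[\psi]-\Big(\frac1\beta-\frac12\Big)\mu(\psi')\Big]}=\frac1\beta\av{\Phi'(\nu(f))\,\xi(\psi f')}. \label{loop}
\end{equation}
One would like to take $\psi=\chi/\rho$ with $\chi$ smooth. The logarithmic peaks of $\rho$ prevent uniform estimates for this choice, so we cut them off.

Fix $I=[x_0-r,x_0+r]$ with $r\le d(x_0)/20$, and let $jI$ be the concentric interval $j$ times as long. Put $m=\mu(I)$ and $\rho_*=m/r$. Fix an even smooth $b$ with $0\le b\le1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Let $\gamma(x)=\int_{|x|}^\infty b(u)\,du/u$. Then $0\le\gamma(x)\le\ln^+(1/|x|)$, and $\gamma(x)+\ln|x|$ is smooth. The function $\Gamma=\pi^{-2}\cH\gamma$ vanishes at infinity, and
\begin{equation}
d\Gamma=\delta_0-\vartheta(x)\,dx,\qquad \vartheta(x)=\frac{\cH b(x)}{\pi^2x},\qquad |\vartheta^{(j)}(x)|\le\frac{C}{(1+|x|)^{2+j}}\quad(j\le3). \label{Gam}
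\end{equation}
For $0<v\le r$ define
\begin{equation}
\rho_v(x)=\rho(x)-\frac1{\pi^2}\int\gamma\Big(\frac{x-t}v\Big)d\sigma(t),\quad\text{so that}\quad
-v\,\partial_v\rho_v(x)=\frac1{\pi^2}\int b\Big(\frac{x-t}v\Big)d\sigma(t). \label{rv}
\end{equation}

\st{Lemma 3.} \emph{We have $\sigma(10I)\le C\rho_*$. On $4I$,}
\[
c\rho_*\le\rho_v\le C\rho_*\ln(2r/v),\qquad |\rho_v^{(j)}|\le C\rho_*v^{-j}\quad(j=1,2,3).
\]
\emph{Consequently $\int_{4I}(\rho-\rho_v)\,dx\le Cv\rho_*$. Also, for $t\in3I$ we have $\mu_t(v)\le Cv\rho_v(t)$, and $\rho_v(x)\asymp\rho_v(t)$ if $x\in4I$ and $|x-t|\le2v$.}

\pf{Proof.} Let $B=B(r)$ be as in Eq.~(\ref{G2}), taken at $x_0$, so that $\int\arsinh B\,d\sigma\asymp\rho_*$. We claim that for $x\in4I$ the kernel $g(x,t)-\gamma((x-t)/r)$ is $\asymp\arsinh B$, and that its $j$th derivative in $x$ is $O(r^{-j}\arsinh B)$.

For $t\notin10I$ the $\gamma$ term vanishes. The argument of $\arsinh$ in Eq.~(\ref{rho}) is $\asymp B$, and its logarithm has derivatives $O(r^{-j})$. This proves the claim for such $t$. For $t\in10I$ put $u=(x-t)/r$, so that $|u|\le14$. The kernel equals
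\[
\ln\frac{1-xt+\sqrt{(1-x^2)(1-t^2)}}{r}-[\gamma(u)+\ln|u|].
\]
The numerator lies between $d(x_0)\ge20r$ and $Cd(x_0)$, and the bracket is smooth and at most $\ln14$. So the kernel is $\asymp\ln(d(x_0)/r)\asymp\arsinh B\ge c$, with derivatives $O(r^{-j})$.

This proves the bound on $\sigma(10I)$ and the case $v=r$. Integrating the second formula in Eq.~(\ref{rv}) gives the bounds for $v<r$. The last assertions follow from these bounds and the first formula in Eq.~(\ref{rv}).\done

In the next two lemmas $m$ exceeds a large constant, and
\[
\Lambda=\ln m,\qquad \lambda=\ln\Lambda,\qquad L=\Lambda^{1/6},\qquad \eta=L/\rho_*.
\]

\st{Lemma 4.} \emph{Let $\chi$ be a $(y,w)$-bump with $[y-w,y+w]\subset I$ and $w\ge\eta$. Put}
\[
\psi=\frac\chi{\rho_\eta},\qquad u_t=\psi\,\gamma\Big(\frac{\cdot-t}\eta\Big),\qquad \varphi_t=\cH u_t,\qquad \kappa=\frac{\sigma([y-2w,y+2w])}{\rho_w(y)}\le C.
\]
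\emph{Then $\int|\psi'|\,dx\le C\Lambda/\rho_*$, the function $\rho_\eta(t)\varphi_t$ is of type $(t,\eta)$ up to a factor $C$, and}
\begin{gather}
\|R[\psi]\|_2\le C\,\frac{\ln^4(w\rho_*\Lambda)}{w\rho_*}+C\kappa\frac{\lambda^4}L, \label{Rpsi}\\
\nu(\cH(\psi\rho))-\nu(\cH\chi)=\frac1{\pi^2}\int_{|t-y|\le2w}\nu(\varphi_t)\,d\sigma(t). \label{pin}
\end{gather}
\emph{The quantity in Eq.~(\ref{pin}) has $L^2$ norm at most $C\kappa\lambda^2$.}

\pf{Proof.} By Eq.~(\ref{rv}),
\[
\psi=\frac\chi{\rho_w}-\frac1{\pi^2}\int_\eta^w\frac{dv}v\int_{|t-y|\le2w}\frac{\chi\,b((\cdot-t)/v)}{\rho_v^2}\,d\sigma(t).
\]
By Lemma 3, the first term is $C/\rho_*$ times a $(y,w)$-bump, and the integrand is $C/(\rho_*\rho_w(y))$ times a $(t,v)$-bump. This gives the bound on $\int|\psi'|$. Since $\mu_t(v)\le Cv\rho_*\Lambda$ for $\eta\le v\le r$, Eq.~(\ref{R}) gives Eq.~(\ref{Rpsi}). Equation (\ref{pin}) follows from $\psi\rho-\chi=\psi(\rho-\rho_\eta)$.

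Rescale so that $t=0$ and $\eta=1$. Then $\rho_\eta(t)u_t=A\gamma$, where $A$ is $C$ times a $(0,2)$-bump, and
\[
\cH(A\gamma)(x)=\pi^2A(x)\Gamma(x)-\int\frac{A(x)-A(s)}{x-s}\,\gamma(s)\,ds.
\]
By Eq.~(\ref{Gam}) this is of type $(0,1)$ up to a factor $C$. Hence $\|\nu(\varphi_t)\|_p\le C\lambda^2/\rho_\eta(t)$ by Eq.~(\ref{type}). The last assertion follows because $\rho_\eta(t)\ge c\rho_w(y)$.\done

The term (\ref{pin}) describes the coupling of individual levels to the singularities of $V''$. Our bound does not make it small in norm. We show instead that its average against any smooth observable $Z$ is small. The device of two opposite, slowly varying deformations is that of Fr\"ohlich and Pfister \cite{FP}.

\st{Lemma 5.} \emph{In Lemma 4 let $(y,w)=(x_0,r)$, and suppose $|f'|\le C/r$ on $3I$. Then for $t\in2I$}
\[
\rho_*\,|\av{Z\,\nu(\varphi_t)}|\le C\Lambda^{-1/7}(1+\|Z\|_2).
\]

\pf{Proof.} Put $\bar\rho=\rho_\eta(t)$, so that $c\rho_*\le\bar\rho\le C\rho_*\Lambda$, and let
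\[
r_1=rm^{-3/4},\qquad r_2=rm^{-1/2},\qquad a_*=L\eta\ll r_1,\qquad \epsilon=\frac{\bar\rho}{\rho_*L}.
\]
Integrating Eq.~(\ref{rv}) over $6r_2\le v\le r$ gives
\begin{equation}
\sigma([t-3r_2,t+3r_2])\le C\rho_\eta(t)/\Lambda. \label{small}
\end{equation}
This is the decisive consequence of convexity: a concentration of $V''$ raises the local density by a logarithmically larger amount. Integrating over $\eta\le v\le r_2$ now gives $\rho_\eta(x)\le C\bar\rho$ for $|x-t|\le2r_2$. For such $x$, for $\eta\le v\le r$ and for $l\ge0$, Lemmas 1 and 3 and Theorem 2(i) give
\begin{equation}
\|\xi([x-2^lv,x+2^lv])\|_2\le C\,2^{3l/2}v\bar\rho. \label{count}
\end{equation}

\emph{The deformation.} Let $D(x)=\max(r_1,|x-t|)$ and $\phi(x)=(4/\Lambda)\ln^+(r_2/D(x))$. Thus $\phi=1$ for $|x-t|\le r_1$, and $\phi=0$ for $|x-t|\ge r_2$. For $|a|\le a_*$ let $\tau_a$ move each level $x$ to $x+a\phi(x)$. We have $|a\phi'|\le\frac12$, so $\cP_a=(\cP\circ\tau_a)\prod_i(1+a\phi'(x_i))$ is a probability density. Let $\phi_{ij}$ be the difference quotient of $\phi$ at $x_i,x_j$, with $\phi_{ii}=\phi'(x_i)$. Then
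\[
\ln\frac{\cP^2}{\cP_a\cP_{-a}}\le\beta\sum_i\big[V(x_i+a\phi(x_i))+V(x_i-a\phi(x_i))-2V(x_i)\big]+Ca^2\sum_{i,j}\phi_{ij}^2.
\]
The first sum is at most $a_*\int_{|x-t|\le2r_2}\xi([x-a_*,x+a_*])\,d\sigma(x)$. By Eqs.~(\ref{small}) and (\ref{count}), its mean is at most $C(a_*\bar\rho)^2/\Lambda$.

In the second sum suppose $D(x_i)\le D(x_j)$. Then $\phi_{ij}=0$ unless $D(x_i)\le r_2$. If $D(x_i)\asymp v$ and $D(x_j)\asymp2^lv$, then $|\phi_{ij}|\le C(1+l)/(\Lambda2^lv)$. There are $O(\Lambda)$ dyadic values of $v$, so Eq.~(\ref{count}) gives
\[
\Big\langle\sum_{i,j}\phi_{ij}^2\Big\rangle\le\frac{C\bar\rho^2}{\Lambda}\sum_{l\ge0}(1+l)^22^{-l/2}\le\frac{C\bar\rho^2}\Lambda.
\]
The mean of $\ln(\cP^2/\cP_a\cP_{-a})$ is a sum of two relative entropies. Each of them dominates the corresponding squared Hellinger distance $\int(\sqrt{\cP}-\sqrt{\cP_{\pm a}})^2$. Since $a_*\bar\rho/\sqrt\Lambda=\epsilon$ and $\int(\Psi\circ\tau_a)\cP_a=\av\Psi$, we conclude that for every observable $\Psi$
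\begin{equation}
|\av{\Psi\circ\tau_a}-\av\Psi|\le C\epsilon\,(\|\Psi\|_2+\|\Psi\circ\tau_a\|_2). \label{MW}
\end{equation}

\emph{Its effect on the observables.} By Eq.~(\ref{count}), $\|Z\circ\tau_a-Z\|_2\le Ca_*r_2\bar\rho/r\le C/L$. Put $X_a=\bar\rho\,\nu(\varphi_t(\cdot+a))$. Then
\[
X_0\circ\tau_a-X_a=\bar\rho\sum_i\big[\varphi_t(x_i+a\phi(x_i))-\varphi_t(x_i+a)\big]+\bar\rho\int u_t(x)\,[V'(x)-V'(x-a)]\,dx,
\]
where we used $\cH\rho=V'$. Only levels with $|x_i-t|>r_1$ contribute to the sum, each at most $Ca_*\eta(x_i-t)^{-2}$. By Eq.~(\ref{count}) the first term has $L^2$ norm at most $Ca_*\eta\bar\rho/r_1$. Since $\bar\rho\int|u_t|\le C\eta$, the second is at most $C\eta\bar\rho/\Lambda$ by Eq.~(\ref{small}). Thus $\|X_0\circ\tau_a-X_a\|_2\le C\epsilon$.

Let $[X]$ denote $X$ clipped to $[-K,K]$, where $K=\Lambda^{1/50}$. By Eq.~(\ref{type}), $\|X_a\|_p\le C\lambda^2$ for every fixed $p$. Taking $p$ large gives $\|X_a-[X_a]\|_2\le C/L$. These bounds and Eq.~(\ref{MW}) show that consecutive members of the list
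\[
\av{ZX_0},\quad\av{Z[X_0]},\quad\av{(Z[X_0])\circ\tau_a},\quad\av{Z[X_0\circ\tau_a]},\quad\av{Z[X_a]},\quad\av{ZX_a}
\]
differ by at most $CK\epsilon(1+\|Z\|_2)$.

\emph{Averaging.} Average over $a$ with probability density proportional to $b(a/a_*)$. This turns $\bar\rho u_t(\cdot+a)$ into $C/L$ times a $(t,2a_*)$-bump. By Eq.~(\ref{type}), the average of $X_a$ has $L^2$ norm at most $C\lambda^2/L$. Hence $|\av{ZX_0}|\le CK\epsilon(1+\|Z\|_2)$. Multiply by $\rho_*/\bar\rho$ and note that $K/L\le\Lambda^{-1/7}$.\done

\st{Lemma 6.} \emph{Let $r\le d(x_0)/20$, with $m=\mu(I)$ arbitrary. Let $\chi$ be an $(x_0,r)$-bump, and let $|f'|\le C/r$ and $|f''|\le C/r^2$ on $3I$. Then $M_\chi=(\frac1\beta-\frac12)\int\chi'\ln\rho\,dx$ satisfies $|M_\chi|\le C$, and}
\[
\Big|\av{Z\,[\nu(\cH\chi)-M_\chi]}-\frac1\beta\av{\Phi'(\nu(f))}\int\chi f'dx\Big|\le C\varepsilon(m)(1+\|Z\|_2).
\]

\pf{Proof.} On $I$ the function $\rho/\rho_*$ is at least $c$ and has mean $\frac12$. Since $\int\chi'=0$, this gives $|M_\chi|\le C$. For bounded $m$ the lemma now follows from Eq.~(\ref{type}).

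For large $m$ use Eq.~(\ref{loop}) with $\psi=\chi/\rho_\eta$. The term $R[\psi]$ is controlled by Eq.~(\ref{Rpsi}). The term (\ref{pin}) is controlled by Lemma 5 and $\sigma(2I)\le C\rho_*$.

By Eqs.~(\ref{rv}) and (\ref{small}), $|\rho_\eta'|\le C\rho_*/r_2+C\rho_\eta/(\eta\Lambda)$ on $I$. Hence $|\psi'|\le C/(\rho_*\eta\Lambda)$. As $\int_I(\rho-\rho_\eta)\le C\eta\rho_*$, we obtain
\[
\mu(\psi')=\int\psi'\rho_\eta\,dx+O(1/\Lambda)=\int\chi'\ln\rho_\eta\,dx+O(1/\Lambda)=\int\chi'\ln\rho\,dx+O(1/\Lambda).
\]
Likewise $\mu(\psi f')=\int\chi f'dx+O(\eta/r)$. Finally, $\psi f'$ is supported in $I$ and has total variation at most $C\Lambda/m$. So $\|\nu(\psi f')\|_2\le C\Lambda^3/m$ by Theorem 2(i).\done

\pf{Proof of Theorem 1.} Let $x_0,r,m,f$ be as in the theorem, and define $\chi(\cos\theta)=\tilde f(\theta)/\pi$ on the band and $\chi=0$ elsewhere. The transform $\cH$ sends $\pi^{-1}\sin k\theta$ to $\cos k\theta$ on the band. Hence $\cH\chi=f-f_0$ there, and $\beta^{-1}\int\chi f'dx=\Sigma^2(f)$. We decompose $\chi$ into bumps to which Lemma 6 applies.

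Write $x_0=\cos\theta_0$. The angles $\theta\in[0,\pi]$ with $|\cos\theta-x_0|\le r$ form an interval of length $\varrho\asymp r/\sqrt{d(x_0)+r}$. The $j$th derivative of $f(\cos\theta)$ is $O(\varrho^{-j})$ for $j\le4$. Put
\[
\Delta=\varrho+|\theta-\theta_0|,\qquad \delta=\min(\theta,\pi-\theta,\Delta),\qquad \alpha=\varrho\,\delta/\Delta^2.
\]
The singular integral for the conjugate function gives $|\tilde f^{(j)}|\le C\varrho\Delta^{-1-j}$ on $[0,\pi]$ for $j\le3$. Since $\tilde f(0)=\tilde f(\pi)=0$, it follows that $|\tilde f^{(j)}|\le C\alpha\delta^{-j}$ for $0\le j\le3$.

The function $\delta$ is $1$-Lipschitz. So there is a smooth partition of unity on $(0,\pi)$, with bounded overlap, by intervals of length $\asymp\delta$ and at most $\delta/1000$. Returning to the variable $x$ we get
\[
\chi=\sum_l\alpha_l\chi_l,\qquad \sum_l\alpha_l\le C\int_0^\pi\frac{\varrho\,d\theta}{\Delta^2}\le C.
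\]
Here $\chi_l$ is a $(y_l,s_l)$-bump on an interval $I_l$, with $\alpha_l\asymp\alpha$, $s_l\asymp\delta\sin\theta$ and $s_l\le d(y_l)/20$. If $3I_l$ meets the support of $f$, then $s_l\le Cr$. So Lemma 6 applies to every $\chi_l$ with the same $f$.

Lemmas 1 and 3 give $\rho\ge cn\sqrt d$. Together with $\int\rho=n$, this makes $\ln\rho(\cos\theta)$ integrable. Hence $\sum\alpha_lM_{\chi_l}=M(f)$, and $|M(f)|+\Sigma^2(f)\le C$. For bounded $m$ the theorem now follows from Eq.~(\ref{type}), so let $m$ be large.

The part of $[x_0-r,x_0+r]$ in the band lies within $C\Delta(\sin\theta+\Delta)\le Cs_l(\Delta/\delta)^2$ of $y_l$. By Lemma 1, $m_l=\mu(I_l)\ge cm(\delta/\Delta)^3$. The terms with $m_l\le\sqrt m$ thus have $\min(\theta,\pi-\theta)\le Cm^{-1/6}\Delta$, and their weights $\alpha_l$ add up to at most $Cm^{-1/6}$. Consequently
\begin{equation}
\sum_l\alpha_l\,\varepsilon(m_l)\le C\varepsilon(m). \label{sum}
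\end{equation}

The function $f-f_0-\cH\chi$ vanishes on the band, so $\nu(f)-\nu(\cH\chi)$ involves only the levels outside it. We have $|(\cH\chi_l)'(x)|\le Cs_l/(s_l+|x-y_l|)^2$. By Eq.~(\ref{tail}) and Lemma 1,
\[
\int_1^\infty\|\xi((x,\infty))\|_2\,|(\cH\chi_l)'|\,dx\le C\min\Big(1,\frac{\ell(1)}{s_l+1-y_l}\Big)\le C\min(1,m_l^{-2/3}).
\]
The same bound holds for $f$, with $m$ in place of $m_l$, and at the left edge. Hence $\|\nu(f)-\nu(\cH\chi)\|_2\le C\varepsilon(m)$. Summing Lemma 6 over $l$ and using Eq.~(\ref{sum}), we find
\begin{equation}
\big|\av{F\Phi(F)}-\Sigma^2\av{\Phi'(F)}\big|\le C\varepsilon(m)\,(1+\|\Phi(F)\|_2),\qquad \Sigma=\Sigma(f), \label{stein}
\end{equation}
whenever $|\Phi'|\le1$.

The choices $\Phi=1$ and $\Phi(x)=x$ give the first two moments. For the distribution we use Stein's method, which was applied to these ensembles in \cite{LLW}. For $\Sigma>0$ and continuous $h$ with values in $[0,1]$, the equation
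\[
\Sigma^2\Phi'(x)-x\Phi(x)=\tfrac12\Sigma^2\Big[h(x)-\int h\,d\mathcal N(0,\Sigma^2)\Big]
\]
has a $C^1$ solution with $|\Phi|\le\Sigma$ and $|\Phi'|\le1$ (\cite{NP}, Chap.~3). Inserting it in Eq.~(\ref{stein}) bounds the total variation distance.\done

\pf{Proof of Theorem 2(ii).} Let $J=[y_-,y_+]$, $r=|J|$ and $I=[x_0-r,x_0+r]$. Then $m=\mu(I)\asymp\mu(J)$, and by part (i) we may take $m$ large. With $\eta'=\eta\Lambda^5$, put
\[
\chi(x)=\frac1{\pi^2}\int_{\eta'}^{r/4}\Big[b\Big(\frac{x-y_-}w\Big)-b\Big(\frac{x-y_+}w\Big)\Big]\frac{dw}w,\qquad f=\cH\chi,\qquad \psi=\frac\chi{\rho_\eta}.
\]
Write $\Gamma_w(x)=\Gamma((x-y_-)/w)-\Gamma((x-y_+)/w)$. Then $f=\Gamma_{r/4}-\Gamma_{\eta'}$, and $\|\nu(\Gamma_{\eta'})\|_2\le C\lambda^2$ by Eq.~(\ref{type}).

By Eq.~(\ref{Gam}), the function $1_J-\Gamma_{r/4}$ is smooth, with $j$th derivative $O(r(r+|x-x_0|)^{-1-j})$. A dyadic partition writes it as a combination of test functions of Theorem 1 with summable coefficients, plus a bounded function vanishing on the band. Its $\nu$-integral therefore has bounded $L^2$ norm. Thus $\|\nu(J)-\nu(f)\|_2\le C\lambda^2$, and it suffices to study $F=\nu(f)-\av{\nu(f)}$.

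Apply Lemma 4 to each bump in $\chi$. By Eq.~(\ref{rv}), the value of $\kappa$ at scale $w$ is at most $-\pi^2v\,\partial_v\ln\rho_v(y_\pm)$, taken at $v=4w$. Hence $\int\kappa\,dw/w\le C\lambda$ by Lemma 3. So the bracket in Eq.~(\ref{loop}) equals $\nu(f)$ plus a constant, up to an error $C\lambda^5$ in $L^2$. Its mean is zero, as $\Phi=1$ shows. It therefore equals $F$ up to an error of the same order.

The supremum and total variation are $O(1/\eta')$ for $f'$, and $O(\Lambda^2/\rho_*)$ for $\psi$. Theorem 2(i) and $\int_I(\rho-\rho_\eta)\le C\eta\rho_*$ then give $\|\xi(\psi f')-\int\chi f'dx\|_2\le C$. Each of the two terms of $\chi$ is, apart from its sign, $\pi^{-2}\ln^+[r/(\eta'+|x-y_\pm|)]+O(1)$. Since $\int\vartheta=1$, Eq.~(\ref{Gam}) gives
\[
\int\chi f'dx=\frac2{\pi^2}\ln\frac r{\eta'}+O(1)=\beta\Sigma_J^2+O(\lambda).
\]
Thus Eq.~(\ref{stein}) holds with $\Sigma_J$ in place of $\Sigma$ and $\lambda^5$ in place of $\varepsilon(m)$. The same choices of $\Phi$ give $|\,\|F\|_2-\Sigma_J|\le C\lambda^5$ and $d_{\rm TV}(F,\mathcal N(0,\Sigma_J^2))\le C\lambda^5/\Sigma_J$.\done

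It remains to remove the assumption that $V'$ is Lipschitz. The functions $V_j(x)=\inf_y[V(y)+j(x-y)^2]$ are convex, have Lipschitz derivatives, and increase to $V$. They share a linearly growing lower bound. By dominated convergence the densities (\ref{P}) converge in $L^1$.

The equilibrium measures of the $V_j$ are tight, because their energies are at most the minimal energy for $V$. By lower semicontinuity and monotone convergence, any limit point minimizes the energy for $V$, and so equals $\mu$. By Lemma 1 a subinterval of the band of relative length $u$ has mass at least $cnu^{3/2}$, so the bands converge as well. After the bands are rescaled to $[-1,1]$, Lemma 3 shows that the equilibrium densities are precompact in $L^1_{\rm loc}(-1,1)$. Hence $\mu$, which has no atoms, has a density $\rho$, and they converge to it. The bounds $\rho\ge cn\sqrt d$ and $\int\rho=n$ make their logarithms uniformly integrable in $\theta$, so $M(f)$ converges. All the estimates above are uniform in $j$. Thus Theorems 1 and 2, and Eq.~(\ref{tail}), hold for every admissible $V$.

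We now translate Theorem 1 into the language of correlators. Summation of the series in Eq.~(\ref{SM}) gives $\Sigma^2(f)=-\frac12\iint[f(x)-f(y)]^2\nu_c(x,y)\,dx\,dy$, integrated over the band, with the smoothed density correlator
\begin{equation}
\nu_c(x,y)=-\frac1{\beta\pi^2}\,\frac{1-xy}{(x-y)^2\sqrt{1-x^2}\sqrt{1-y^2}},\qquad x\ne y.
\end{equation}
For $\beta=2$ this is the global law of \cite{FKY}, in units of the half-width of the band.

For the Green's functions fix nonreal $z,z'$. Apply Theorem 1 on the global scale to the real and imaginary parts of $b(x/2)/(z-x)$, and polarize. The cutoff costs $O(n^{-2/3})$, by Eq.~(\ref{tail}) and $\ell(\pm1)\le Cn^{-2/3}$. With the branch $\sqrt{z^2-1}\sim z$, the one-point function is
\begin{equation}
\Big\langle\sum_i\frac1{z-x_i}\Big\rangle=\int_{-1}^1\frac{\rho(x)\,dx}{z-x}+\frac{1/\beta-1/2}{\pi\sqrt{z^2-1}}\int_{-1}^1\frac{(1-xz)\ln\rho(x)}{(z-x)^2\sqrt{1-x^2}}\,dx+O(\varepsilon(n)).
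\end{equation}
The first term solves the mean-field equation, and the second is the response to Dyson's entropy term \cite{Dyson}. The connected two-point function is
\begin{equation}
\Big\langle\sum_i\frac1{z-x_i}\sum_j\frac1{z'-x_j}\Big\rangle_c=\frac1{\beta(z-z')^2}\Big(\frac{zz'-1}{\sqrt{z^2-1}\sqrt{z'^2-1}}-1\Big)+O(\varepsilon(n)).
\end{equation}
The constants in both errors depend only on $\beta$, $z$ and $z'$.

To summarize, the global universality found in \cite{FKY} for unitary ensembles of Freud and Erd\H{o}s type holds for every fixed $\beta>0$ and every convex confining potential. It holds uniformly in the potential, on every scale containing many levels, and at edges of any kind. To the accuracy of Theorem 1, the shape of the potential enters the mean of a smooth statistic, while the fluctuation is Gaussian and depends only on the band. The exponent $1/7$ comes from the method and is not claimed to be optimal; much smaller errors are known for fixed smooth potentials \cite{BG,LLW}. We have not addressed the other half of \cite{FKY}, the correlations at distances of one level spacing. For recent progress on those at general $\beta$, see \cite{BH}.

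\end{document}
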